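# A One-Step Proof of Soft Stability under Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2025) state that randomly masking a classifier's input, keeping each feature with probability $\lambda$, shrinks a bound on the instability of an explanation by a factor of $\lambda$. Their argument develops a basis for Boolean functions and diagonalizes the smoothing operator in it. We give a proof by a single first-moment estimate, applied to the set of features that the classifier actually sees. The proof uses no basis, and the bound in terms of monotone weights follows as a special case. The explicit formula in the source omits some interactions and is false for nonempty explanations. We give a two-feature counterexample and prove the corrected formula, which agrees with the printed one whenever those interactions vanish. We also give a short self-contained proof of the accompanying sampling guarantee, with the same sample size.

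## 1. Introduction

A feature attribution explains a prediction by selecting part of the input. Such a selection is hard to trust if revealing a few more features changes the prediction. Xue et al. (2023) certify that no small addition does so, and Jin et al. (2025) measure how often a random addition does. They call the probability that the prediction survives the *stability rate*.

The main theoretical result of Jin et al. (2025) relates this rate to smoothing. It provides a quantity $\mathcal Q$ such that the failure probability is at most $\mathcal Q$ before smoothing and at most $\lambda\mathcal Q$ afterwards (their Lemma 4.6, made explicit in Corollary B.8).[^1] The only earlier proof that we know of is theirs, which passes through four intermediate results.

Our observation is that the smoothed classifier never has to be computed. Adding random features and then masking produces one random set, and both factors in the bound come from the probability that this set contains a given group of features. Our contributions are as follows.

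**One Estimate Proves the Smoothing Theorem** Theorem 4.2 proves the factor-$\lambda$ bound, together with its degree-by-degree refinement, directly from the definitions and Markov's inequality.

**The Printed Formula Needs a Correction** The formula in the source cannot be proved for all explanations, because it is false (Section 5). Corollaries 4.3 and 4.4 repair it in two ways. Both hold for every classifier, explanation, radius and smoothing level, and both reduce to the printed formula when the omitted interactions vanish.

**Sampling Needs No Concentration Theorem** The other headline result of the source, its Theorem 3.1, is proved there by citing Hoeffding's inequality. Section 3 obtains it from one derivative.

[^1]: Statement numbers, and our remarks on the printed formula, refer to the anonymous preliminary version of that paper. The arXiv version states the factor-$\lambda$ result with a general tolerance $\gamma$, which we also allow.

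## 2. Background and Overview

We first fix notation and then recall the statement to be proved.

### 2.1. Stability and Smoothing

We identify a mask in $\{0,1\}^n$ with the subset of $[n]$ that it reveals. Once the input is fixed, a classifier score is a function $h:2^{[n]}\to\mathbb R$. Throughout, fix an explanation $A\subseteq[n]$, an integer radius $r\ge1$ and a tolerance $\gamma>0$.

**Definition 2.1** (Soft Stability). Let $S$ be uniform among the subsets of $[n]\setminus A$ with at most $r$ elements. The *stability rate* of $h$ is

$$\tau_r(h)=\Pr\big[\,|h(A\cup S)-h(A)|\le\gamma\,\big].$$

The smoothing analysis of the source uses this notion of agreement with $h$ valued in $[0,1]$ and $\gamma=1/2$ (its Definition B.3).

**Definition 2.2** (Multiplicative Smoothing). For $\lambda\in[0,1]$, let $Z$ contain each element of $[n]$ with probability $\lambda$, independently of the other elements and of $S$. The smoothed classifier is

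$$M_\lambda h(B)=\mathbb E_Z\,h(B\cap Z).$$

In particular, $M_1h=h$. For $T\subseteq[n]$, we write

$$\pi(T)=\Pr[T\subseteq A\cup S]=\frac{\sum_{j=k}^{r}\binom{n-|A|-k}{j-k}}{\sum_{j=0}^{r}\binom{n-|A|}{j}},\qquad k=|T\setminus A|.$$

The ratio arises because a $j$-element set containing $T\setminus A$ is determined by its other $j-k$ elements. We record it only to match the source's notation, and no proof below uses it.

### 2.2. The Statement to Be Proved

**Definition 2.3** (Monotone Weights). Define $\widetilde h$ recursively by $\widetilde h(V)=h(V)-\sum_{T\subsetneq V}\widetilde h(T)$. Equivalently,

$$h(V)=\sum_{T\subseteq V}\widetilde h(T)\qquad\text{for all }V\subseteq[n].\tag{1}$$

Lemma 4.6 of Jin et al. (2025) asserts that a quantity $\mathcal Q$, depending on the weights of degree at most $r$, satisfies

$$1-\tau_r(h)\le\mathcal Q\qquad\text{and}\qquad1-\tau_r(M_\lambda h)\le\lambda\mathcal Q\quad\text{for all }\lambda\in[0,1].\tag{2}$$

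It is deduced there from Corollary B.8, which with $\gamma=1/2$ reads

$$1-\tau_r(M_\lambda h)\le\frac1\gamma\sum_{\substack{T\cap A=\emptyset\\1\le|T|\le r}}\lambda^{|T|}\,\pi(T)\,|\widetilde h(T)|.\tag{3}$$

Call $T$ *mixed* if it meets both $A$ and its complement. Formula (3) leaves out the mixed sets, and this is the omission that we correct.

## 3. Certifying Soft Stability

The stability rate can be estimated by sampling. The following holds for any notion of agreement, including equality of the predicted class.

**Theorem 3.1** (Sampling Guarantee). *Let $\varepsilon,\delta>0$, and let $\hat\tau_r$ be the fraction of $N\ge\frac{\log(2/\delta)}{2\varepsilon^2}$ independent perturbations that preserve the prediction. Then $\Pr[\,|\hat\tau_r-\tau_r|>\varepsilon\,]\le\delta$.*

*Proof.* Put $p=\tau_r$, $q=p+\varepsilon$ and $b_k(t)=\binom Nk t^k(1-t)^{N-k}$. If $p=0$ or $q\ge1$, then $\Pr[\hat\tau_r>q]=0$. Otherwise, for $Nq<k\le N$ and $t\in[p,q]$, the inequality $t(1-t)\le1/4$ gives

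$$\frac{d}{dt}\log b_k(t)=\frac{k-Nt}{t(1-t)}\ge4N(q-t).$$

Integrating over $[p,q]$ yields $b_k(p)\le e^{-2N\varepsilon^2}b_k(q)$. The numbers $b_k(q)$ sum to at most one, so $\Pr[\hat\tau_r>q]\le e^{-2N\varepsilon^2}\le\delta/2$. Counting failures instead of successes gives the same bound for $\Pr[\hat\tau_r<p-\varepsilon]$. $\square$

The comparison between biases $p$ and $p+\varepsilon$ is the likelihood ratio method (Chen, 2013; Mulzer, 2018). Differentiating in the bias produces the exponent $2N\varepsilon^2$ directly, without first deriving a relative entropy bound.

## 4. Smoothing Improves the Stability Bound

### 4.1. Summary of Main Findings

The two evaluations $M_\lambda h(A\cup S)$ and $M_\lambda h(A)$ can share one mask. The first then shows the classifier the set $V=(A\cup S)\cap Z$, and the second shows it $V\cap A$.

> (**Finding 1**) A group of features $T$ is visible in $V$ with probability $\lambda^{|T|}\pi(T)$. This is the whole coefficient in the stability bound.

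It remains to charge the difference $h(V)-h(V\cap A)$ to the visible groups.

> (**Finding 2**) Any valid way of charging gives the factor $\lambda$. Monotone weights provide one way, and their being a basis plays no role.

### 4.2. A General Bound via a Shared Mask

**Definition 4.1** (Cost). A *cost* for $h$ is a function $w:2^{[n]}\to[0,\infty)$ with $w(\emptyset)=0$ such that

$$|h(V)-h(V\cap A)|\le\sum_{T\subseteq V}w(T)\qquad\text{whenever }|V\setminus A|\le r.\tag{4}$$

This condition involves neither smoothing nor probability. Every $h$ has a cost, and Section 4.3 gives three explicit ones.

**Theorem 4.2** (Smoothed Stability). *Let $w$ be a cost for $h$, and put $\mathcal Q=\frac1\gamma\sum_T\pi(T)w(T)$. For every $\lambda\in[0,1]$,*

$$1-\tau_r(M_\lambda h)\le\frac1\gamma\sum_{T\ne\emptyset}\lambda^{|T|}\,\pi(T)\,w(T)\le\lambda\mathcal Q.$$

*Taking $\lambda=1$ gives $1-\tau_r(h)\le\mathcal Q$, so both parts of (2) hold.*

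*Proof.* Let $V=(A\cup S)\cap Z$. Then $|V\setminus A|\le r$ and $V\cap A=A\cap Z$, so for each $S$,

$$M_\lambda h(A\cup S)-M_\lambda h(A)=\mathbb E_Z\big[h(V)-h(V\cap A)\big].$$

Markov's inequality in $S$, the bound $|\mathbb E_Z X|\le\mathbb E_Z|X|$, and (4) give

$$\gamma\big(1-\tau_r(M_\lambda h)\big)\le\mathbb E_{S,Z}\,|h(V)-h(V\cap A)|\le\sum_{T\ne\emptyset}w(T)\Pr[T\subseteq V].$$

By independence, $\Pr[T\subseteq V]=\lambda^{|T|}\pi(T)$, which is at most $\lambda\pi(T)$ for $T\neq\emptyset$. $\square$

### 4.3. Lower Bounds from Explicit Costs

The first cost gives the theorem of Jin et al. (2025) with the missing terms restored.

**Corollary 4.3** (Monotone Weights). *For every $h$ and every $\lambda\in[0,1]$,*

$$1-\tau_r(M_\lambda h)\le\frac1\gamma\sum_{T\not\subseteq A}\lambda^{|T|}\,\pi(T)\,|\widetilde h(T)|,\tag{5}$$

*and (2) holds with $\mathcal Q=\frac1\gamma\sum_{T\not\subseteq A}\pi(T)|\widetilde h(T)|$.*

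*Proof.* By (1), $h(V)-h(V\cap A)=\sum_{T\subseteq V,\,T\not\subseteq A}\widetilde h(T)$. Hence setting $w(T)=|\widetilde h(T)|$ for $T\not\subseteq A$, and $w(T)=0$ otherwise, defines a cost. $\square$

This completes the proof of the main result. Since $\pi(T)=0$ when $|T\setminus A|>r$, formula (5) is exactly (3) whenever the mixed weights vanish, as they do for $A=\emptyset$.

Mixed sets can have degree greater than $r$. The second cost keeps the source's restriction to degree at most $r$ by using the weights of restrictions of $h$. For $B\subseteq A$, write $h_B(U)=h(B\cup U)$ for $U\subseteq[n]\setminus A$.

**Corollary 4.4** (Degree at Most $r$). *Formula (3) holds for every $h$ once $|\widetilde h(T)|$ is replaced by $\max_{B\subseteq A}|\widetilde{h_B}(T)|$. Moreover, (2) holds with $\mathcal Q$ equal to the resulting right-hand side at $\lambda=1$.*

*Proof.* With $B=V\cap A$ and $U=V\setminus A$, identity (1) for $h_B$ gives $h(V)-h(V\cap A)=\sum_{\emptyset\ne T\subseteq U}\widetilde{h_B}(T)$. So these maxima, extended by zero to the sets not appearing in (3), form a cost. $\square$

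The printed formula corresponds to keeping only $B=\emptyset$. The third cost shows that (2) needs no expansion of $h$ at all.

**Corollary 4.5** (Single Features). *Let $L_i=\max_{B\subseteq[n]}|h(B\cup\{i\})-h(B)|$. Then (2) holds with $\mathcal Q=\frac1\gamma\,\mathbb E\sum_{i\in S}L_i$. If $h$ takes values in $[0,1]$, it holds with $\mathcal Q=r/\gamma$.*

*Proof.* Pass from $V\cap A$ to $V$ one feature at a time. This shows that setting $w(\{i\})=L_i$ for $i\notin A$, and $w=0$ elsewhere, defines a cost. For the last claim, use $L_i\le1$ and $|S|\le r$. $\square$

The last claim also covers the literal wording of the source's Lemma 4.6, which leaves the function $\mathcal Q$ unspecified.

## 5. Examples

We now check that the corrections are necessary and that the bound is sharp. The first three examples use $\{0,1\}$-valued classifiers and $\gamma=1/2$.

**Result 1: The Printed Formula Fails** Let $n=2$, $A=\{1\}$ and $r=1$, and let $h$ be the conjunction of the two features. Its only nonzero weight is at the mixed set $\{1,2\}$, so the right side of (3) is zero. However, $M_\lambda h(\{1\})=0$ and $M_\lambda h(\{1,2\})=\lambda^2$. The left side is therefore $1/2$ whenever $\lambda^2>1/2$, including at $\lambda=1$.

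The error occurs in the proof of the source's Lemma B.4. That proof lets a term $T$ switch on only when all of its features are newly added. In fact, $T$ switches on whenever $T\subseteq A\cup S$ and $T\not\subseteq A$.

**Result 2: Low-Degree Weights of $h$ Cannot Detect Instability** Suppose $r\le|A|<n$, and let $h(V)=1$ exactly when $V\supsetneq A$. Then $h$ vanishes on all sets of size at most $r$, and hence so does $\widetilde h$. Yet every nonempty addition changes the prediction. Any valid $\mathcal Q$ that depends on $h$ only through these weights must therefore be at least $\Pr[S\ne\emptyset]$, even for the zero classifier. This is why Corollaries 4.3 and 4.4 use mixed weights or restrictions.

**Result 3: Expanding around $A$ Alone Is Not Enough** Let $n=5$, $A=\{1,2,3,4\}$ and $r=1$. Let $h(V)=1$ exactly when $5\in V$ and $A\not\subseteq V$. Then $h_A\equiv0$ and $\tau_1(h)=1$. At $\lambda=3/4$, however,

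$$M_\lambda h([5])-M_\lambda h(A)=\lambda(1-\lambda^4)=\tfrac{525}{1024}>\tfrac12,$$

so $\tau_1(M_\lambda h)=1/2$. The maximum in Corollary 4.4 thus cannot be replaced by its term $B=A$. The example also shows that smoothing can lower the true stability rate while improving the bound.

**Result 4: The Coefficients Are Sharp** Fix $\lambda>0$ and $T$ with $1\le|T\setminus A|\le r$, and let $h(V)=\mathbf 1[T\subseteq V]$. For $\gamma<\lambda^{|T|}$, the left side of (5) is $\pi(T)$ and the right side is $\lambda^{|T|}\pi(T)/\gamma$. Their ratio tends to one as $\gamma\uparrow\lambda^{|T|}$.

## 6. Related Work

**Certifying Feature Attributions** Soft stability, the factor-$\lambda$ statement, and the use of Markov's inequality with monotone weights are due to Jin et al. (2025). They also note that their binomial ratio is an inclusion probability. Multiplicative smoothing is due to Xue et al. (2023), who prove that it makes a $[0,1]$-valued classifier $\lambda$-Lipschitz in the mask, assuming only Bernoulli marginals. That theorem is the closest precedent for a basis-free argument, and with Markov's inequality it already gives the value $\mathcal Q=r/\gamma$ in Corollary 4.5. It does not give classifier-dependent bounds such as (5).

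**Set Functions and One-Sided Noise** Monotone weights are the Möbius transform on the subset lattice (Rota, 1964), known in game theory as Harsanyi dividends. The operator $M_\lambda$ is a one-sided noise operator, and its Fourier theory is studied by Abdullah and Venkatasubramanian (2014) and Keevash et al. (2019). We use none of that theory. Sharing randomness between two expectations is the standard coupling method.

**Binomial Tails** The inequality behind Theorem 3.1 is classical (Okamoto, 1959; Hoeffding, 1963). The closest proofs are those of Chen (2013) and Mulzer (2018, Section 3.4), which reach the relative entropy form of the bound. Our argument merges their change of measure with the usual calculus proof of Pinsker's inequality for two outcomes. This shortcut may well be folklore.

## 7. Discussion

**What the Proof Removes** We retain Markov's inequality and the triangle inequality from the source. Its four intermediate results are replaced as follows.

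| Step in Jin et al. (2025) | In our proof |
|---|---|
| Existence and uniqueness of the monotone expansion (Lemma B.1) | Only the defining recursion is used, and only to exhibit a cost |
| Expected change, enumerated over perturbations (Lemma B.4) | Not needed |
| Re-summation by degree (Lemma B.5) | Absorbed into $\Pr[T\subseteq V]$ |
| Diagonalization of $M_\lambda$ (Theorem B.7) | Absorbed into the same probability, since $M_\lambda h$ is never expanded |

Diagonalization requires an exact expansion of $h$, whereas our argument requires only inequality (4). This is why one proof also yields Corollaries 4.4 and 4.5, whose costs are not expansion coefficients of $h$.

**Dependent Masks** Independence among the coordinates of $Z$ is used only to evaluate $\Pr[T\subseteq Z]$. For any mask independent of $S$ with $\Pr[i\in Z]\le\lambda$ for all $i$, this probability is at most $\lambda$ when $T\ne\emptyset$. The bound $\lambda\mathcal Q$ therefore also holds for the structured masks of Xue et al. (2023).

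**Scores and Labels** Theorem 4.2 concerns agreement of scores up to $\gamma$, as does the source's smoothing analysis. Its proof is unchanged for vector-valued $h$ under the maximum norm. It then bounds the probability that the predicted class changes, provided $\gamma$ is less than half the gap between the two largest entries of $M_\lambda h(A)$.

## 8. Conclusion

Smoothing improves the soft stability bound because a group of features can affect the prediction only if it is present and survives the mask. One first-moment estimate turns this observation into a proof. The same estimate supplies the interactions missing from the printed formula and applies to costs that come from no basis.

## A. Cancellation among Mixed Weights

Formula (3) also follows from our theorem when the mixed weights are nonzero but cancel. This appendix is not used elsewhere.

**Corollary A.1** (Bound with Cancellation). *For every $h$ and every $\lambda\in[0,1]$, with the convention $0^0=1$,*

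$$1-\tau_r(M_\lambda h)\le\frac1\gamma\sum_{\substack{T\cap A=\emptyset\\1\le|T|\le r}}\lambda^{|T|}\,\pi(T)\,\Big|\sum_{C\subseteq A}\lambda^{|C|}\,\widetilde h(C\cup T)\Big|.$$

*Proof.* For $U\subseteq[n]\setminus A$, put $g(U)=\mathbb E_Z\,h((A\cap Z)\cup U)$. Taking expectations in (1) gives

$$g(U)=\sum_{T\subseteq U}\ \sum_{C\subseteq A}\lambda^{|C|}\,\widetilde h(C\cup T).$$

The inner sums thus satisfy the recursion that defines $\widetilde g(T)$, and so they equal it. Since $A\cap Z$ and $Z\setminus A$ are independent, $M_\lambda h(A\cup U)=M_\lambda g(U)$. Now apply Corollary 4.3 to $g$, on the ground set $[n]\setminus A$ with the empty explanation. $\square$

Formula (3) retains only the term $C=\emptyset$ of each inner sum, so it holds whenever the remaining terms sum to zero.
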